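# Model Risk of Arbitrary Portfolio Rules in the Gaussian Model with Unknown Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether the gap between the in-sample and out-of-sample performance of a portfolio can be measured from the sample that was used to select it. We consider $m$ independent Gaussian observations of $n\le\gamma m$ assets, with $\gamma<1$ fixed and $m$ large. Means and covariances are unknown and unrestricted. For every known measurable portfolio rule, the true expected return of the selected portfolio, per unit of sample volatility, can be estimated with mean squared error $O(n^{7/8}/m)$. The in-sample value can have mean squared error of order $n/m$. For every normalized linear functional of the covariance matrix selected from the data, the corresponding orders are $n^{3/2}/m$ and $n^2/m$. The exponents $7/8$ and $3/2$ cannot be reduced below $2/3$ and $4/3$. The estimators come from a minimax argument and are not explicit.

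**Keywords:** portfolio optimization; model risk; optimizer's curse; estimation uncertainty; Wishart distribution

## 1. Introduction

An optimized portfolio tends to look better on the data that produced it than it is. Consider an investor who maximizes expected return under a volatility limit $\sigma$, using the sample mean $\hat\mu$ and the sample covariance matrix $\hat\Sigma$:

$$\text{maximize } \hat\mu'w\ \text{ over } w\in\mathcal A\ \text{ subject to } w'\hat\Sigma w\le\sigma^2. \tag{1}$$

The solution $\hat w$ promises $\hat\mu'\hat w$ and delivers $\mu'\hat w$. With $n$ assets and $m$ observations, the difference can be of order $\sigma\sqrt{n/m}$. For $\mathcal A=\mathbb R^n$ it can be analyzed by explicit calculation. In practice, $\mathcal A$ may contain cardinality limits and round lots, and the inputs may have passed through screening and model search.

Stefanovits, Schubiger and Wüthrich [1] take the expected difference between in-sample and out-of-sample utility as a measure of model risk for general optimization problems. They note that it is unobservable. They compute it in the unconstrained mean-variance case and propose eigenvalue adjustments, which again depend on unknown parameters. We study how much of this model risk can be observed when nothing is assumed about the procedure that selects the portfolio.

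One line of earlier work treats particular rules. Kan and Zhou [2], El Karoui [3], and Paulsen and Söhl [4] analyze Markowitz portfolios. Ledoit and Péché [5] find the limiting true variances of the sample eigenportfolios. Andrews *et al.* [6], Shi and Barber [7], and Pav [8] study the selection of the best of finitely many candidates.

A second line uses regularity of the rule or knowledge of the noise. Stein's formula [9] requires a differentiable rule and a known noise covariance. Tian [10] and Gupta *et al.* [11] use perturbations to treat classes of discontinuous rules. Bellec [12] allows an unknown covariance matrix in convex regression problems. Simultaneous inference, as in Berk *et al.* [13], covers every rule, but over all portfolios its width is of order $\sqrt{n/m}$. Gastpar *et al.* [14] show that the performance of certain unstable classification rules cannot be estimated at all.

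A third line is Bayesian. Smith and Winkler [15] point out that posterior means are not biased by selection. They may still be inaccurate, because a rule can select a direction in which the posterior is widely spread. Elder [16] produces such directions from error-correcting codes.

We make three contributions under the Gaussian assumption with $n\le\gamma m$. First, the optimism in the return can be removed for every rule, up to a root mean squared error of order $m^{-1/16}$ per unit of sample volatility. The portfolio is not changed, no observation is withheld, and no stability is assumed. The unknown covariance matrix is a real obstacle here. For $\hat w=\hat\Sigma^{-1}\hat\mu$ and $n/m\to c$, Stein's correction $\operatorname{tr}(\Sigma\hat\Sigma^{-1})/m$ tends to $c/(1-c)$, while its plug-in version tends to $c$. We are not aware of a published consistency result that covers all rules in this setting.

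Secondly, we prove a corresponding result for linear functionals of $\Sigma$. It covers the average variance of sufficiently many weakly correlated portfolios. It also gives observable adjustment factors for groups of eigenportfolios, with finite-sample error bounds and unknown eigenvectors.

Finally, we show that a polynomial dependence on $n$ is unavoidable in both results.

The upper bounds rest on an inequality for posterior covariances that is uniform over priors. Its first step is related to the formula for the derivative of the minimum mean squared error in Gaussian noise [17]. With known noise, the general bound in [18] on the expected squared Frobenius norm of the posterior covariance is of order $n^2$, which is just too weak for our purpose. Concentration results such as [19] are stronger, but hold after averaging over a perturbation of the experiment. We need no perturbation. The main new step transfers control from $\Sigma^{-1}$ to $\Sigma$. It adapts the energy method for symmetric hyperbolic systems [20] to the Stein–Haff identity [21].

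**Organization of the paper.** Section 2 defines the problem and reduces it to a Bayesian one. Section 3 states the main results, Theorems 2 and 3. Section 4 derives adjustments for model risk, and Section 5 gives lower bounds. All proofs are in the appendix.

## 2. General Definitions

Fix $\gamma\in(0,1)$. Throughout, the sample $R=(R_1,\dots,R_m)$ satisfies

$$R_i\overset{\text{i.i.d.}}{\sim}\mathcal N(\mu,\Sigma),\qquad 2\le n\le\gamma m,\qquad m\ge m_0, \tag{2}$$

where $m_0$ depends only on $\gamma$. The parameter $\vartheta=(\mu,\Sigma)$ ranges over all $\mu\in\mathbb R^n$ and all positive definite $\Sigma$. We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $\gamma$. Set $N=m-1$ and

$$\hat\mu=\frac1m\sum_{i=1}^mR_i,\qquad \hat\Sigma=\frac1N\sum_{i=1}^m(R_i-\hat\mu)(R_i-\hat\mu)'.$$

A *statistic* is a measurable function of $R$, and a *portfolio rule* is a statistic with values in $\mathbb R^n$. Given a utility $U$ and an estimator $\hat U$, the *realized model risk* of the rule $\hat w$ is

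$$\ell=\hat U(\hat w)-U(\hat w).$$

If $\hat w$ maximizes $\hat U$ over an estimated admissible set $\hat{\mathcal A}$, then $E[\ell]$ is the loss function $L(U,\hat U,\hat{\mathcal A})$ of [1].

**Example 1.**

(i) In problem (1), $U(w)=\mu'w$ and $\ell=(\hat\mu-\mu)'\hat w$.

(ii) For $U^{\rm mv}(w)=\mu'w-\kappa w'\Sigma w$ and its plug-in estimator,
$$\ell=(\hat\mu-\mu)'\hat w+\kappa\operatorname{tr}\big(\hat w\hat w'(\Sigma-\hat\Sigma)\big).$$

The unobservable terms have the form $\mu'\hat w$ or $\operatorname{tr}(\hat G\Sigma)$, where $\hat G$ is a symmetric matrix-valued statistic. We call rules $\hat w_1,\dots,\hat w_d$, or symmetric matrix-valued statistics $\hat G_1,\dots,\hat G_d$, *orthonormal* if almost surely

$$\hat w_k'\hat\Sigma\hat w_l=\delta_{kl},\qquad\text{respectively}\qquad \operatorname{tr}(\hat G_k\hat\Sigma\hat G_l\hat\Sigma)=\delta_{kl}.$$

For $d=1$ this is only an observable normalization.

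**Remark 1.** The normal variance mixture model of [1] is $R_i=\mu+\sqrt W\,\Sigma^{1/2}Z_i$, with one variable $W$ common to all observations. Given $W$, this is (2) with covariance matrix $W\Sigma$. Our upper bounds are uniform in $\Sigma$. They therefore hold for every distribution of $W$, provided $\Sigma$ is replaced by $W\Sigma$ in the quantity to be estimated. The statements about returns are unchanged.

We use the following version of Wald's minimax theorem [22] (see Appendix 1.1).

**Proposition 1.** *Let $\tau(\vartheta,R)\in\mathbb R^d$ be square integrable under each $\vartheta$, and let $\rho>0$. Suppose that $E[\operatorname{tr}\operatorname{Cov}(\tau\mid R)]\le\rho$ for every finitely supported prior on $\vartheta$. Then there is a statistic $\hat\tau$ with $\sup_\vartheta E_\vartheta\|\hat\tau-\tau\|^2\le2\rho$.*

## 3. Analysis of the Realized Model Risk

Given a prior, let $K_\mu$ be the posterior covariance matrix of $\hat\Sigma^{-1/2}\mu$. Let $K_\Sigma$ be the posterior covariance matrix of the $n^2$ entries of $\hat\Sigma^{-1/2}\Sigma\hat\Sigma^{-1/2}$. Their traces can be of order $n/m$ and $n^2/m$. The next result shows that this uncertainty is rarely concentrated in a few directions (see Appendix 1.2).

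**Theorem 2.** *Under (2), for every finitely supported prior,*
$$E\|K_\mu\|_F^2\lesssim\frac{n^{7/4}}{m^2}\qquad\text{and}\qquad E\|K_\Sigma\|_F^2\lesssim\frac{n^3}{m^2}.$$

Our main result follows from this and involves no prior (see Appendix 1.3).

**Theorem 3.** *Assume (2).*

*(i) For any orthonormal portfolio rules $\hat w_1,\dots,\hat w_d$ there are statistics $\hat\tau_1,\dots,\hat\tau_d$ with*
$$\sup_{\mu,\Sigma}E\sum_{l=1}^d\big(\hat\tau_l-\mu'\hat w_l\big)^2\lesssim\sqrt d\;\frac{n^{7/8}}m.$$

*(ii) For any orthonormal $\hat G_1,\dots,\hat G_d$ there are statistics $\hat\tau_1,\dots,\hat\tau_d$ with*
$$\sup_{\mu,\Sigma}E\sum_{l=1}^d\big(\hat\tau_l-\operatorname{tr}(\hat G_l\Sigma)\big)^2\lesssim\sqrt d\;\frac{n^{3/2}}m.$$

**Remark 2.**

(i) The statistics $\hat\tau_l$ depend on the rules as functions of the sample, and not only on the portfolios actually selected. In this sense the rules must be known.

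(ii) By Chebyshev's inequality, every rule has a confidence interval for $\mu'\hat w$ of level $1-\alpha$ and length $\lesssim n^{7/16}(\hat w'\hat\Sigma\hat w/(\alpha m))^{1/2}$. For fixed $\alpha$, this is of smaller order than the simultaneous interval over all portfolios.

(iii) By the Cauchy–Schwarz inequality, each bound holds simultaneously for all linear combinations whose coefficient vector has norm at most one. The combination may be chosen after seeing the $\hat\tau_l$.

## 4. Adjusting for Model Risk

The corollaries in this section assume (2) and hold uniformly in $(\mu,\Sigma)$. They are proved in Appendix 1.4. We begin with problem (1) and write $\hat{\mathcal A}$ for its feasible set.

**Corollary 1.** *Let $\mathcal A\subset\mathbb R^n$ be any set for which (1) has a measurable solution $\hat w$. There is a statistic $\hat\ell$ with $E(\hat\ell-\ell)^2\lesssim\sigma^2n^{7/8}/m$. The corrected utility estimator $\hat U-\hat\ell$ is maximized by the same portfolio, and*
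$$|L(U,\hat U-\hat\ell,\hat{\mathcal A})|\lesssim\sigma\,\frac{n^{7/16}}{\sqrt m}\le\sigma m^{-1/16}.$$

For comparison, take $\mathcal A=\mathbb R^n$ and $\mu=0$. The uncorrected loss is then $\sigma E(\hat\mu'\hat\Sigma^{-1}\hat\mu)^{1/2}\gtrsim\sigma\sqrt{n/m}$, which does not vanish when $n$ is proportional to $m$.

Next consider $r$ portfolios built from the same sample, for example under $r$ different mandates.

**Corollary 2.** *Let $\hat w_1,\dots,\hat w_r$ be portfolio rules such that, almost surely,*
$$\max_a\hat w_a'\hat\Sigma\hat w_a\le\sigma^2\qquad\text{and}\qquad\frac1{r^2}\sum_{a,b=1}^r(\hat w_a'\hat\Sigma\hat w_b)^2\le\frac{\sigma^4}{r_0}.$$
*Let $\ell$ be the average of their realized model risks under $U^{\rm mv}$. There is a statistic $\hat\ell$ with*
$$E(\hat\ell-\ell)^2\lesssim\sigma^2\frac{n^{7/8}}m+\kappa^2\sigma^4\frac{n^{3/2}}{r_0m}.$$

Here $r_0$ is an effective number of uncorrelated portfolios. For fixed $\sigma$ and $\kappa$, the error tends to zero as $m\to\infty$ whenever $r_0/\sqrt n\to\infty$.

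We now turn to the adjustment factors of [1]. Let $\hat v_1,\dots,\hat v_n$ be orthonormal portfolio rules, such as the sample eigenportfolios scaled to sample variance one. The factor that corrects the variance of $\hat v_k$ exactly is $c_k=\hat v_k'\Sigma\hat v_k$.

**Corollary 3.** *Partition $\{1,\dots,n\}$ into $d$ nonempty groups by any measurable function of the sample. Let $\bar c_k$ be the average of the $c_j$ over the group containing $k$. There are statistics $\hat c_k\ge0$, constant on groups, with*
$$\frac1n\sum_{k=1}^nE(\hat c_k-\bar c_k)^2\lesssim\frac nm\sqrt{\frac dn}.$$

The error vanishes as soon as the average group size $n/d$ tends to infinity, however slowly. No assumption on the spectrum of $\Sigma$ is needed, and the $\hat v_k$ need not be eigenvectors.

One can also combine arbitrary covariance estimators. Put $\Delta(A)=\|\hat\Sigma^{-1/2}(A-\Sigma)\hat\Sigma^{-1/2}\|_F^2$, so that $E\Delta(\hat\Sigma)$ is of order $n^2/m$.

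**Corollary 4.** *For any symmetric matrix-valued statistics $\hat\Sigma_1,\dots,\hat\Sigma_d$ with $d\le n$, there is a statistic $\tilde\Sigma$ in their linear span with*
$$E\Big[\Delta(\tilde\Sigma)-\min_{a\in\mathbb R^d}\Delta\Big(\sum_la_l\hat\Sigma_l\Big)\Big]\lesssim\frac{n^2}m\sqrt{\frac dn}.$$

## 5. Worst Cases

For a portfolio fixed in advance, the mean squared errors are of order $1/m$. For general rules, a polynomial dependence on $n$ is necessary. The construction in Appendix 1.5 uses the idea of a random code at its decoding threshold, as in [23].

**Theorem 4.** *Assume (2) and $n\ge2000$.*

*(i) There is a rule with $\hat w'\hat\Sigma\hat w=1$ such that every statistic $\hat\tau$ satisfies*
$$\sup_{\mu,\Sigma}E(\hat\tau-\mu'\hat w)^2\gtrsim n^{2/3}/m.$$

*(ii) For every integer $1\le r\le n^{1/3}/6$ there is a $\hat G$ of rank at most $2r$, with $\operatorname{tr}(\hat G\hat\Sigma\hat G\hat\Sigma)=1$, such that every statistic $\hat\tau$ satisfies*
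$$\sup_{\mu,\Sigma}E\big(\hat\tau-\operatorname{tr}(\hat G\Sigma)\big)^2\gtrsim rn/m.$$

**Remark 3.** The results have the following limits.

(i) For $d=1$, the best exponents of $n$ in Theorem 3 lie in $[2/3,7/8]$ and $[4/3,3/2]$. We have not determined them, and we give no efficient algorithm for the estimators.

(ii) Corollary 2 needs more than one portfolio. For $r=1$, write the matrix in Theorem 4(ii) as $a_1\hat v_1\hat v_1'+a_2\hat v_2\hat v_2'$, with orthonormal rules $\hat v_1,\hat v_2$ and $a_1^2+a_2^2=1$. The true variance of at least one of these two rules cannot be estimated with uniform mean squared error $o(n/m)$.

(iii) These rules are constructed for the purpose. We leave open whether the variance of the plain sample mean-variance optimizer over an arbitrary non-convex set can be estimated consistently when $n$ is proportional to $m$.

## Appendix

## 1. Proofs

### 1.1. Proof of Proposition 1

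Let $F$ be a finite set of parameters. The vectors in $\mathbb R^F$ that dominate the risk vector of some statistic form a nonempty, convex and upward closed set. Suppose it does not contain $(2\rho,\dots,2\rho)$. A separating hyperplane then gives a prior on $F$ with Bayes risk at least $2\rho$. This is impossible, since the posterior mean has Bayes risk at most $\rho$.

Fix $\vartheta_0$, and note that all the laws $P_\vartheta$ are equivalent. The sets
$$\mathcal C_\vartheta=\{\hat\tau\in L^2(P_{\vartheta_0};\mathbb R^d):E_\vartheta\|\hat\tau-\tau\|^2\le2\rho\}$$
are convex, and closed by Fatou's lemma. Hence they are weakly closed. The set $\mathcal C_{\vartheta_0}$ is bounded and therefore weakly compact. By the first paragraph, applied to sets $F\ni\vartheta_0$, all finite intersections are nonempty. So the whole intersection is nonempty. $\square$

### 1.2. Proof of Theorem 2

**Notation.** Put
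$$\theta=\sqrt m\,\mu,\quad X=\sqrt m\,\hat\mu,\quad Z=X-\theta,\quad\Theta=\Sigma^{-1},\quad P=\hat\Sigma^{-1},\quad\nu=N-n-1.$$
Given $\vartheta$, the vector $Z\sim\mathcal N(0,\Sigma)$ is independent of the Wishart matrix $N\hat\Sigma$. The symbol $E$ now integrates over both prior and sample, and $\|\cdot\|_q$ is the corresponding $L^q$ norm. We write $\bar f=\langle f\rangle$ for the posterior mean. The posterior weights are proportional to the prior weights times
$$(\det\Theta)^{m/2}\exp\big(-\tfrac12Z'\Theta Z-\tfrac N2\operatorname{tr}(\Theta\hat\Sigma)\big).$$
Let $\partial_k=\partial/\partial X_k$ and $D_{ij}=\frac12(1+\delta_{ij})\,\partial/\partial\hat\Sigma_{ij}$. For $f=f(\vartheta,X,\hat\Sigma)$ we obtain

$$\partial_k\langle f\rangle=\langle\partial_kf\rangle-\langle(\Theta Z)_k(f-\bar f)\rangle,\qquad D_{ij}\langle f\rangle=\langle D_{ij}f\rangle-\tfrac N2\langle(\Theta_{ij}-\bar\Theta_{ij})f\rangle. \tag{A1}$$

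Repeated indices are summed. All scalars below are invariant under linear changes of the asset coordinates. We differentiate in fixed coordinates, and only afterwards evaluate in coordinates where $\hat\Sigma=I_n$. There $\Sigma$ becomes $V=\hat\Sigma^{-1/2}\Sigma\hat\Sigma^{-1/2}$. We write $|\cdot|$ for the Euclidean norm of an array in these coordinates. For example,
$$|Z|^2=Z'PZ,\qquad|\Sigma|^2=\operatorname{tr}(P\Sigma P\Sigma),\qquad|\partial\bar\theta|^2=\hat\Sigma_{kl}P_{ab}\,\partial_k\bar\theta_a\,\partial_l\bar\theta_b.$$

The prior has finite support, so the posterior weights and their derivatives grow at most polynomially. Every function that we integrate by parts is a polynomial of bounded degree in these quantities and in $X$, $\hat\Sigma$ and $P$. The Wishart density contains the factor $(\det\hat\Sigma)^{\nu/2}$. For large $m_0$, all integrals therefore converge and there are no boundary terms.

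**Moment bounds.** Let $\Phi$ be either $\theta$ or $\Sigma$, and put $\varepsilon=\Phi-\bar\Phi$. Set $s=n$ if $\Phi=\theta$ and $s=n^2/N$ if $\Phi=\Sigma$. In the two cases, $\varepsilon$ is obtained by posterior centering of $-Z$ and of $\Sigma-\hat\Sigma$. Since $|Z|^2\le\|V\|_{\rm op}Z'\Theta Z$, Proposition 6 below and Jensen's inequality give

$$\big\||Z|\big\|_{16}\lesssim\sqrt n,\qquad\big\||\varepsilon|\big\|_{16}\lesssim\sqrt s. \tag{A2}$$

With $\Lambda$ and $\Lambda_0$ as in Proposition 6,$$\|\bar V\|_{\rm op}\le\Lambda_0+\langle(\Lambda-\Lambda_0)_+\rangle,$$
and the last term is exponentially small in $L^2$. Hence

$$E\big[\|\bar V\|_{\rm op}AB\big]\lesssim\|A\|_2\|B\|_2+N^{-1} \tag{A3}$$

whenever $A,B\ge0$ have $L^4$ norms $\lesssim N^2$. By (A1) and (A2), this condition holds for $|D\bar\Phi|$, $|\partial\bar\theta|$, $|\langle\Sigma\otimes\varepsilon\rangle|$ and $|\langle ZZ'\rangle|$. These are the only cases we use.

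We also use the following orthogonality repeatedly. An expression that is linear in a posterior-centered quantity, with coefficients depending only on the sample, has expectation zero.

**Step 1: derivatives in $X$.** Put $e=\theta-\bar\theta$ and $M=\langle ZZ'\rangle$. We show that

$$E|\partial\bar\theta|^2\lesssim n^{3/2},\qquad E|\partial M|^2\lesssim n^{5/2}. \tag{A4}$$

Let $\mathcal L_1=\hat\Sigma_{kl}\partial_k\partial_l$. Integrating by parts twice in $X$ gives
$$E[\mathcal L_1f]=E[fh_1],\qquad h_1=Z'\Theta\hat\Sigma\Theta Z-\operatorname{tr}(\Theta\hat\Sigma).$$
Here $Eh_1^2=2E\operatorname{tr}V^{-2}\lesssim n$.

Take $f=|e|^2$. Then $\mathcal L_1f=2|\partial\bar\theta|^2-2e'P\mathcal L_1\bar\theta$, and the last term has expectation zero. Therefore
$$2E|\partial\bar\theta|^2\le\|f\|_2\|h_1\|_2\lesssim n^{3/2}.$$

Now take $f=|ZZ'-M|^2$. The matrix $\mathcal L_1(ZZ'-M)=2\hat\Sigma-\mathcal L_1M$ depends only on the sample. The same argument gives
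$$2E|\partial(ZZ')-\partial M|^2\le\|f\|_2\|h_1\|_2\lesssim n^{5/2}.$$
Since $|\partial(ZZ')|^2\le4n|Z|^2$, (A4) follows.

**Step 2: derivatives in $\hat\Sigma$.** We show that, for both choices of $\Phi$,

$$E|D\bar\Phi|^2\lesssim Nns. \tag{A5}$$

Apply the operator $\mathcal L_2$ of Proposition 7 to $f=|\varepsilon|^2$, which is $\varepsilon'P\varepsilon$ or $\operatorname{tr}(P\varepsilon P\varepsilon)$. At $\hat\Sigma=I_n$,

$$D_{ij}P_{ab}=-\tfrac12(\delta_{ia}\delta_{jb}+\delta_{ib}\delta_{ja}),\qquad D_{ij}D_{ij}P=(n+1)I_n. \tag{A6}$$

In particular $\mathcal L_2P=0$. The product rule leaves three kinds of terms.

- If both factors $\varepsilon$ are differentiated, we get $8|D\bar\Phi|^2$.
- If exactly one factor $\varepsilon$ is left undifferentiated, the term has expectation zero.
- If $\Phi=\Sigma$ and both factors $P$ are differentiated, we get $4(|\varepsilon|^2+(\operatorname{tr}\varepsilon)^2)\ge0$.

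Thus $8E|D\bar\Phi|^2\le E[fh_2]\le\|f\|_2\|h_2\|_2\lesssim sNn$.

**Step 3: from $\Sigma^{-1}$ to $\Sigma$.** By (A1), Step 2 controls the posterior covariance of $\Theta$ and $\Phi$. We need that of $\Sigma$ and $\Phi$. Let
$$T_{ib\alpha}=\langle\Sigma_{ib}\,\varepsilon_\alpha\rangle,$$
where $\alpha$ stands for the one or two indices of $\Phi$. We show that

$$E|T|^2\lesssim ns/N. \tag{A7}$$

We have $\langle\Theta_{ij}\Sigma_{ib}\varepsilon_\alpha\rangle=\delta_{jb}\langle\varepsilon_\alpha\rangle=0$. So the third-order posterior moment in (A1) disappears after summing over $i$, and

$$D_{ij}T_{ib\alpha}=\tfrac N2\bar\Theta_{ij}T_{ib\alpha}-\bar\Sigma_{ib}D_{ij}\bar\Phi_\alpha. \tag{A8}$$

Define the positive semidefinite matrix
$$H_{ij}=T_{ib\alpha}T_{jb'\alpha'}P_{bb'}P_{\alpha\alpha'},$$
where $P_{\alpha\alpha'}$ is an entry of $P$ or of $P\otimes P$. It depends only on the sample, and $\operatorname{tr}(PH)=|T|^2$.

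Let $p$ run over the two or three index positions of $T$ after the first. Let $t^p$ be the contraction of $T$ over its first position and position $p$. Let $T^p$ be $T$ with these two positions exchanged. By (A6) and (A8), at $\hat\Sigma=I_n$,
$$2D_{ij}H_{ij}=2N\operatorname{tr}(\bar\Theta H)-4\bar V_{ib}(D_{ij}\bar\Phi_\alpha)T_{jb\alpha}-\sum_p\big(|t^p|^2+T\cdot T^p\big).$$
By the Stein–Haff identity (A11), the left side has expectation $E[N\operatorname{tr}(\bar\Theta H)-\nu|T|^2]$. This yields the energy identity

$$NE\operatorname{tr}(\bar\Theta H)+\nu E|T|^2=4E\big[\bar V_{ib}(D_{ij}\bar\Phi_\alpha)T_{jb\alpha}\big]+\sum_pE\big[|t^p|^2+T\cdot T^p\big]. \tag{A9}$$

The first term on the left is nonnegative, and $T\cdot T^p\le|T|^2$. The contraction over the two indices of $\Sigma$ equals $\langle(\operatorname{tr}V-E\operatorname{tr}V)\varepsilon\rangle$. The other contractions have norm at most $\langle\Lambda|\varepsilon|\rangle$. By Jensen's and Hölder's inequalities, (A2) and Proposition 6, we get $E|t^p|^2\lesssim s$ in every case.

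The first integrand on the right of (A9) is at most $\|\bar V\|_{\rm op}|D\bar\Phi||T|$. Put $x^2=E|T|^2$. Using (A3), (A5) and $s\ge1/N$, we obtain
$$(\nu-3)x^2\lesssim\sqrt{Nns}\;x+s.$$
Since $\nu-3\gtrsim N$, (A7) follows.

For $\Phi=\Sigma$ we have $|T|=\|K_\Sigma\|_F$ and $ns/N=n^3/N^2$. This proves the second bound of the theorem.

**Step 4: the mean.** Take $\Phi=\theta$, so that $E|T|^2\lesssim n^2/N\lesssim n$. Let $\Psi=\langle ee'\rangle$. Since $e=\bar Z-Z$, we have $M=\Psi+\bar Z\bar Z'$. Therefore
$$E|\Psi|^2\le E\operatorname{tr}(P\Psi PM)=E[e'PMPe]=-E[Z'PMPe],$$
where the last equality uses $\langle e\rangle=0$.

Stein's identity $E[Z'g]=E[\Sigma_{ik}\partial_kg_i]$, applied to $g=PMPe$, now gives
$$E|\Psi|^2\le-E\big[T_{ika}\,\partial_kM_{ia}\big]+E\big[\bar V_{ik}M_{ia}\,\partial_k\bar\theta_a\big].$$
By (A2), $E|M|^2\lesssim n^2$. The Cauchy–Schwarz inequality, (A3) and (A4) yield
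$$E|\Psi|^2\lesssim n^{1/2}n^{5/4}+n\cdot n^{3/4}\lesssim n^{7/4}.$$
Since $\|K_\mu\|_F=|\Psi|/m$, the first bound follows. $\square$

### 1.3. Proof of Theorem 3

For (i), let $\tau=(\mu'\hat w_l)_{l\le d}$. Its components are bounded by $(\mu'P\mu)^{1/2}$, so they are square integrable. The vectors $\hat\Sigma^{1/2}\hat w_l$ are orthonormal in the Euclidean sense and are fixed given $R$. Let $\Pi$ be the projection onto their span. For every finitely supported prior,
$$E\operatorname{tr}\operatorname{Cov}(\tau\mid R)=E\operatorname{tr}(\Pi K_\mu)\le\sqrt d\,\big(E\|K_\mu\|_F^2\big)^{1/2}.$$
Now apply Theorem 2 and Proposition 1.

For (ii), use the matrices $\hat\Sigma^{1/2}\hat G_l\hat\Sigma^{1/2}$ and $K_\Sigma$ in the same way. Here $|\operatorname{tr}(\hat G_l\Sigma)|\le\|V\|_F$ is square integrable. $\square$

### 1.4. Proofs of Corollaries 1–4

For Corollary 1, write $\hat w=a\hat v$ with $\hat v'\hat\Sigma\hat v=1$ and a statistic $0\le a\le\sigma$. Let $\hat\tau$ be the estimator of $\mu'\hat v$ from Theorem 3(i), and put $\hat\ell=\hat\mu'\hat w-a\hat\tau$. The corrected loss function equals $E[\ell-\hat\ell]$.

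For Corollary 2, put $\hat w=r^{-1}\sum_a\hat w_a$ and $\hat G=r^{-1}\sum_a\hat w_a\hat w_a'$. Then
$$\ell=(\hat\mu-\mu)'\hat w+\kappa\operatorname{tr}(\hat G(\Sigma-\hat\Sigma)),\qquad\hat w'\hat\Sigma\hat w\le\sigma^2,\qquad\operatorname{tr}(\hat G\hat\Sigma\hat G\hat\Sigma)\le\sigma^4/r_0.$$
Normalize and apply both parts of Theorem 3 with $d=1$.

For Corollary 3, let $S_1,\dots,S_d$ be the groups. The matrices $\hat G_l=(\#S_l)^{-1/2}\sum_{k\in S_l}\hat v_k\hat v_k'$ are orthonormal, and $\operatorname{tr}(\hat G_l\Sigma)=(\#S_l)^{1/2}\bar c_k$ for $k\in S_l$. Take $\hat c_k=(\#S_l)^{-1/2}\max(\hat\tau_l,0)$ and divide the bound of Theorem 3(ii) by $n$.

For Corollary 4, use the Gram–Schmidt procedure to find a basis $(A_l)$ of the span that is orthonormal for $\operatorname{tr}(PAPB)$. The best combination is $\sum_l\operatorname{tr}(PA_lP\Sigma)A_l$. Apply Theorem 3(ii) to $\hat G_l=PA_lP$, completing the family to $d$ elements where the span is smaller. Set $\tilde\Sigma=\sum_l\hat\tau_lA_l$, summed over the original basis, and use the Pythagorean theorem. $\square$

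### 1.5. Proof of Theorem 4

Let $k\ge32$, let $\varphi=\mathcal N(0,I_k)$ and let $\beta\sim\varphi$. We observe $y=A\beta+\eta$, where $\eta$ is independent standard normal and $\|A\|_{\rm op}\le3$. Put $Q=I_k+A'A$ and $J=\frac12\log\det Q$.

For an integer $j$, a *list of level $j$* is an independent Poisson process of intensity $\exp(j)\varphi$, to which $\beta$ is added with probability $1/2$.

**Proposition 5.** *Let $p_j$ be the probability that the conditional covariance matrix of $\beta$, given $y$ and a list of level $j$, has an eigenvalue of at least $k/720$. Then the sum of the $p_j$ over the integers $j\in[J-3\sqrt k-1,\,J+3\sqrt k]$ is at least $1/8$.*

*Proof.* Given $y$ alone, $\beta$ has law $\varphi_y=\mathcal N(\beta_y,Q^{-1})$, and
$$\iota(b):=\log\frac{d\varphi_y}{d\varphi}(b)=J+\tfrac12\|b\|^2-\tfrac12(b-\beta_y)'Q(b-\beta_y).$$
At $b=\beta$, both quadratic forms are $\chi_k^2$ distributed. So $\iota(\beta)$ has mean $J$ and variance at most $2k$. By Chebyshev's inequality and $\|Q\|_{\rm op}\le10$, the event
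$$\mathcal E=\{|\iota(\beta)-J|\le3\sqrt k,\ \|\beta-\beta_y\|^2\ge k/20\}$$
has probability at least $1-2/9-8/k\ge1/2$.

For a Poisson process $\Xi$ of intensity $\lambda$, the Mecke formula [24, Theorem 4.1] states that $E\sum_{b\in\Xi}f(b,\Xi)=\int Ef(b,\Xi\cup\{b\})\,\lambda(db)$. It shows that the law of $\beta$ given the list is proportional to $\varphi+\exp(-j)\sum_{b\in\text{list}}\delta_b$. Given $y$ as well, it is proportional to

$$\varphi_y+\sum_{b\in\text{list}}\exp(\iota(b)-j)\,\delta_b. \tag{A10}$$

Given $(\beta,y)$, the total weight of the Poisson points in (A10) has mean one. So with conditional probability at least $1/4$, this weight is at most 2 and $\beta$ has been added.

Suppose also that $\mathcal E$ holds and $j=\lfloor\iota(\beta)\rfloor$. Then (A10) has total mass below 6, while $\varphi_y$ and the atom at $\beta$ each have mass at least one. The conditional variance in the direction of $\beta-\beta_y$ is then at least $\|\beta-\beta_y\|^2/36\ge k/720$.

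Thus $p_j\ge\frac14\Pr[\mathcal E,\ \lfloor\iota(\beta)\rfloor=j]$. Summing over $j$ completes the proof. $\square$

Now take independent copies of this experiment, one for each level in a range containing the one above. With probability at least $1-\exp(-1/8)>0.11$, some copy has a direction of posterior variance at least $k/720$.

*Part (i).* Let $\Sigma=I_n$, $k=\lfloor(n/9)^{2/3}\rfloor$ and $A=I_k$. There are at most $9\sqrt k$ levels. Assign to each a separate block of $k$ coordinates of $\theta=\sqrt m\mu$, with prior $\varphi$, and set the other coordinates to zero.

Let $\hat w$ be a leading eigenvector of the covariance matrix of $\theta$ given the sample and the lists, scaled so that $\hat w'\hat\Sigma\hat w=1$. With probability at least $0.99$ we have $\|\hat\Sigma\|_{\rm op}\lesssim1$. The expected posterior variance of $\mu'\hat w$ is therefore $\gtrsim k/m$.

The same bound holds conditionally on some value of the lists. Given the parameter, the lists are independent of the sample. Fixing that value thus defines one rule and one prior, with Bayes risk $\gtrsim n^{2/3}/m$.

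*Part (ii).* Let $\mu=0$ and $n_0=\lfloor n/2\rfloor$. Take the $m\times n$ data matrix to be
$$\big(Y,\ YB/\sqrt m+Y^*\big),$$
where $Y$ has $n_0$ columns and $Y,Y^*$ are independent standard Gaussian matrices. The off-diagonal block of $\Sigma$ is $B/\sqrt m$. Divide columns of $B$ into blocks of $r$, each with prior $\varphi$ in dimension $k=rn_0$. Given $Y$, the blocks are independent copies of the experiment above, with
$$A=I_r\otimes Y/\sqrt m,\qquad J=\tfrac r2\log\det(I+Y'Y/m).$$

The squared gradient of $J$ in $Y$ is at most $r^2n_0/(4m)\le k/8$. By the Gaussian Poincaré and Chebyshev inequalities and the singular value bound in Appendix 2, with probability at least $3/4$ we have $|J-EJ|\le\sqrt k$ and $\|A\|_{\rm op}\le3$.

Assign one block to each integer level in $[EJ-4\sqrt k-1,\,EJ+4\sqrt k]$. This uses at most $9r\sqrt k\le n/2$ columns. Set the other columns to zero. With probability at least $0.08$, there is a matrix $F$, supported on one block and with $\|F\|_F=1$, such that $\operatorname{tr}(F'B)$ has posterior variance at least $k/720$.

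Choose such an $F$ of maximal posterior variance and set
$$G=\begin{pmatrix}0&F\\F'&0\end{pmatrix}.$$
Then $G$ has rank at most $2r$, and $\operatorname{tr}(G\Sigma)=2\operatorname{tr}(F'B)/\sqrt m$. Since $\|\Sigma\|_{\rm op}\le(1+\|B\|_{\rm op}/\sqrt m)^2$, with probability at least $0.99$ we have
$$\operatorname{tr}(G\hat\Sigma G\hat\Sigma)\le2\|\hat\Sigma\|_{\rm op}^2\lesssim1.$$
Normalize $G$ and fix the lists as in part (i). The Bayes risk is $\gtrsim k/m\gtrsim rn/m$. $\square$

## 2. Wishart Distribution

Write $N\hat\Sigma=\Sigma^{1/2}\Gamma'\Gamma\Sigma^{1/2}$, where $\Gamma$ is an $N\times n$ standard Gaussian matrix. Then $V$ has the same eigenvalues as $N(\Gamma'\Gamma)^{-1}$. We use three published facts.

1. Each of the events $s_{\max}(\Gamma)\ge\sqrt N+\sqrt n+t$ and $s_{\min}(\Gamma)\le\sqrt N-\sqrt n-t$ has probability at most $\exp(-t^2/2)$ [25, Theorem II.13].
2. For $2\le n\le N$ and $t>0$, [26, Proposition A.3] implies
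$$\Pr\big[s_{\min}(\Gamma)^{-1}\ge t\big]\le\Big(\frac{3\sqrt N}{(N-n+1)t}\Big)^{N-n+1}.$$
3. For a function $f$ in the Gaussian Sobolev space, $\operatorname{Var}f\le E\|\nabla f\|^2$ and $E(f-Ef)^4\le CE\|\nabla f\|^4$, with an absolute constant $C$ [27, Chapter 2].

**Proposition 6.** *Assume (2) and let $\Lambda=\max(\|V\|_{\rm op},\|V^{-1}\|_{\rm op})$. There are $\Lambda_0,c>0$, depending only on $\gamma$, such that*
$$\|(\Lambda-\Lambda_0)_+\|_{32}\lesssim\exp(-cN),\qquad\big\|\|V-I\|_{\rm op}\big\|_{16}\lesssim\sqrt{n/N},\qquad\|\operatorname{tr}V-E\operatorname{tr}V\|_4\lesssim1.$$

*Proof.* The first bound follows by integrating the tails in facts 1 and 2, since $N-n\gtrsim N$. The second follows from fact 1 and $\|V-I\|_{\rm op}\le\Lambda\|\Gamma'\Gamma/N-I\|_{\rm op}$.

The function $\operatorname{tr}V$ of $\Gamma$ is smooth outside the rank-deficient matrices, which almost every coordinate line avoids. Its squared gradient is $4\operatorname{tr}(V^3)/N\le4\Lambda^3$. Fact 3 gives the last bound. $\square$

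The density of $\hat\Sigma$ is proportional to $(\det\hat\Sigma)^{\nu/2}\exp(-\frac N2\operatorname{tr}(\Theta\hat\Sigma))$. For symmetric matrix functions $H$ with the regularity described in Appendix 1.2, integration by parts gives the Stein–Haff identity [21]:

$$2E[D_{ij}H_{ij}]=E\big[N\operatorname{tr}(\Theta H)-\nu\operatorname{tr}(PH)\big]. \tag{A11}$$

**Proposition 7.** *Assume (2), and define*
$$\mathcal L_2=4\hat\Sigma_{ik}\hat\Sigma_{jl}D_{ij}D_{kl}+4(n+1)\hat\Sigma_{ij}D_{ij},\qquad h_2=\|\Gamma'\Gamma-NI\|_F^2-Nn(n+1).$$
*Then $E[\mathcal L_2f]=E[fh_2]$ for functions $f$ with the same regularity, and $\|h_2\|_2\lesssim Nn$.*

*Proof.* Summing over $i$, we have $D_{ij}\hat\Sigma_{ik}=\frac{n+1}2\delta_{jk}$. For $H=\hat\Sigma(Df)\hat\Sigma$, this gives $4D_{ij}H_{ij}=\mathcal L_2f$. By (A11),
$$E[\mathcal L_2f]=2E\operatorname{tr}(S\,Df),\qquad\text{where } S=N\hat\Sigma\Theta\hat\Sigma-\nu\hat\Sigma.$$

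Apply (A11) again with $H=fS$. Writing $\Omega=N\Theta\hat\Sigma$, the right side becomes the expectation of $f$ times
$$N\operatorname{tr}(\Theta S)-\nu\operatorname{tr}(PS)-2D_{ij}S_{ij}=\operatorname{tr}\Omega^2-2N\operatorname{tr}\Omega+\nu nN=h_2.$$
Here we used $2D_{ij}S_{ij}=2(n+1)\operatorname{tr}\Omega-\nu n(n+1)$ and the fact that $\Omega$ is similar to $\Gamma'\Gamma$.

Taking $f=1$ shows that $Eh_2=0$. The gradient of $h_2$ in $\Gamma$ is $4\Gamma(\Gamma'\Gamma-NI)$. Facts 1 and 3 now give $Eh_2^2\lesssim N^2n^2$. $\square$
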